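# A Short Proof of Uniform Bias Reduction for Nearest Neighbor Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Estimators based on a fixed number of nearest neighbors need no bandwidth, but with several covariates their bias vanishes too slowly for many semiparametric applications. Imbens and Porter (2005) reduce the bias by passing a polynomial of degree $P$ through matches chosen to keep the implied weights bounded. Their main result is that such matches exist near all points of the support simultaneously, so that the bias is uniformly small. We give a short, self-contained proof under the same conditions. The $K$ covariates have a density bounded away from zero on a compact convex support with non-empty interior, and, for the bias, the regression function has $P+1$ bounded continuous derivatives. The matches are obtained from Cramer's rule, a bound on one polynomial in one variable, and a union bound. The proof also shows that the optimal weight bound equals one and that the bias is of order $(\ln N/N)^{(P+1)/K}$. Under additional moment, smoothness, rank and density conditions we also prove asymptotic normality in the partial linear model, which Imbens and Porter state without hypotheses or proof.

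**Keywords:** *Matching, Polynomial Interpolation, Fekete Points, Partially Linear Model*

## 1 Introduction

Many semiparametric estimators are averages of estimated conditional expectations. A leading case is the estimator of Robinson (1988) for the model

$$\mathbb E[Y|X,Z]=X'\beta+g(Z).$$

Averaging removes noise but not bias, so the first-stage estimator may have a non-vanishing variance as long as its bias is small. Simple matching has a bounded variance, but its bias is typically of order $N^{-1/K}$ with $K$ covariates (Abadie and Imbens, 2006). Imbens and Porter (2005), henceforth IP, propose to interpolate a polynomial through a fixed number of neighbors, admitting only neighbors that produce bounded weights.

Their central result has two parts. The uniformity theorem (their Theorem 3.1) says that, with probability tending to one, every ball of radius $N^{-\alpha}$, $\alpha<1/K$, centered in the support contains matches with nearly optimal weights. The bias theorem (their Theorem 3.2) is its consequence. IP construct a nonsingular design by induction, bound its weights through eigenvalues, and show that a random design is close to optimal with positive probability. They then bound binomial tails, split each ball's observations into independent groups, and cover the support recursively. The bias is handled by a matrix change of basis.

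In this paper we prove both theorems, for independent draws from a density bounded away from zero on a compact convex support, using one deterministic lemma and one union bound. Each weight is a ratio of two determinants, so points that nearly maximize the determinant have weights not much larger than one. The sample contains such points as soon as no cell of a grid is empty. The argument applies unchanged to balls that are cut by the boundary of the support, which IP's volume calculations treat as full balls.

The ingredients have a history. Moving an ideal design slightly onto the sample is IP's idea. Points that maximize the determinant go back to Fekete (1923), and the bound of one on their weights is classical. Calvi and Levenberg (2008) and Bos et al. (2011) extract such points from norming sets, that is, finite sets on which the supremum of any polynomial of given degree is attained up to a constant factor. Piazzon and Vianello (2018) study the stability of these sets under perturbation. Wendland (2005) uses norming sets to reproduce polynomials locally under a cone condition, and Krieg and Sonnleitner (2020) apply this to random points in convex domains. The union bound is the usual one for the covering radius of a sample (e.g., Reznikov and Saff, 2016).

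These works are the closest to ours, and they suggest another route to IP's theorem. One would verify a cone condition uniformly over the balls, apply a multivariate Markov inequality, deduce that the sample is norming in each ball, and then extract Fekete points. Our simplification is to bypass the first three steps. We follow the determinant itself along a single line segment, and we measure closeness by shrunken copies of the ball. No constant in the lemma then depends on the size or shape of the ball.

Related statistical work analyzes other estimators. Holzmann and Meister (2024) and Viel, Truquet and Yamane (2025) fit polynomials by least squares to a sufficiently large fixed number of nearest neighbors and obtain mean squared error bounds for averages. Tapiro-Moshe, Aizenbud and Sober (2026) study moving least squares with a logarithmically growing number of random points.

Section 2 illustrates the argument and Section 3 states the main results. Section 4 is a supplement on the partial linear model, and nothing in Section 3 depends on it.

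## 2 The Scalar Covariate Case

Suppose we predict at $x$ with the line through two observations whose covariate values are $z_1<z_2$. Their outcomes receive the weights

$$\frac{z_2-x}{z_2-z_1}\qquad\text{and}\qquad\frac{x-z_1}{z_2-z_1}.$$

Let $x$, $z_1$ and $z_2$ lie in an interval of length $\ell$. Neither numerator exceeds $\ell$ in absolute value, and $\ell$ is the largest possible value of the denominator. Take $t<1/2$, and suppose that $z_1$ and $z_2$ are within $t\ell$ of the left and right endpoints. Then both weights are at most $1/(1-2t)$ in absolute value. Such observations exist in every interval of length $\ell$ in the support once each cell of a grid with mesh $t\ell/2$ is occupied.

In general the difference $z_2-z_1$ becomes a determinant, and the endpoints become its maximizers. The two short end segments become copies of the ball, shrunk by the factor $t$ towards these maximizers. We never need to know where the maximizers are.

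## 3 Nearest Neighbor Estimators with Uniformly Small Bias

### 3.1 Definitions

Let $(X_1,Y_1),\ldots,(X_N,Y_N)$ be independent and identically distributed, with $X_i\in\mathbb R^K$. Write $\mu(x)=\mathbb E[Y|X=x]$ and $\sigma^2(x)=\mathbb V(Y|X=x)$. The following condition is the one IP impose in their appendix.

**Assumption 3.1** (DESIGN)
*The support $\mathbb X$ of $X$ is compact and convex with non-empty interior, and $X$ has a density that is at least $\underline f>0$ on $\mathbb X$.*

Let $\Delta$ be the diameter of $\mathbb X$, and let $\mathbb B_r(x)=\{y\in\mathbb X:\|y-x\|\le r\}$. Fix an integer $P\ge0$. Let $h(x)$ be the vector of the $M=\binom{K+P}{P}$ monomials of degree at most $P$. For $\mathbf z=(z_1,\ldots,z_M)$ define

$$D(\mathbf z)=\det G,\qquad G=[\,h(z_1)\ \cdots\ h(z_M)\,].$$

We call the set $\mathbb M=\{z_1,\ldots,z_M\}$ nonsingular if $D(\mathbf z)\ne0$. The polynomial fitted to such a set gives the point $z\in\mathbb M$ the weight $\omega_z(x)=h(z)'(GG')^{-1}h(x)$ in the prediction at $x$.[^1] Because $G$ is square, the vector of weights is $G^{-1}h(x)$. Hence

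$$\sum_{z\in\mathbb M}\omega_z(x)\,\pi(z)=\pi(x)\quad\text{for every polynomial $\pi$ of degree at most $P$,}\tag{3.1}$$

and in particular the weights sum to one. By Cramer's rule,

$$\omega_{z_m}(x)=\frac{D(z_1,\ldots,z_{m-1},x,z_{m+1},\ldots,z_M)}{D(z_1,\ldots,z_M)}.\tag{3.2}$$

As in IP, let $\omega(\mathbb B,\mathbb M)=\max_{z\in\mathbb M}\sup_{x\in\mathbb B}\omega_z(x)$, with the value $\infty$ if $\mathbb M$ is singular. With $\mathbb B_K$ the closed unit ball of $\mathbb R^K$, the optimal weight and its sample counterpart are

$$\delta(P,K)=\inf_{\mathbb M\subset\mathbb B_K}\omega(\mathbb B_K,\mathbb M),\qquad
\delta_\alpha(x)=\min_{\mathbb M\subset\{X_1,\ldots,X_N\}\cap\mathbb B_{N^{-\alpha}}(x)}\omega\big(\mathbb B_{N^{-\alpha}}(x),\mathbb M\big).$$

Here $\alpha>0$, and an empty minimum is $\infty$. Since $\omega_z(z)=1$, we have $\delta(P,K)\ge1$.

[^1]: IP's Section 3.1 divides $GG'$ by $M$, but their bias calculation and their Section 4 do not. The factor multiplies $\delta(P,K)$ and $\delta_\alpha(x)$ alike, so the uniformity theorem is the same under either convention.

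### 3.2 Feasibility

The first result involves no probability. The set $(1-t)y+t\mathbb B$ is the copy of $\mathbb B$ shrunk towards $y$ by the factor $t$.

**Lemma 3.1** (BOUNDED WEIGHTS)
*For each $\varepsilon>0$ there is a $t\in(0,1)$, depending only on $\varepsilon$, $P$ and $K$, with the following property. Let $\mathbb B\subset\mathbb R^K$ be compact and convex with non-empty interior, and let the set $\mathbb S$ intersect $(1-t)y+t\mathbb B$ for every $y\in\mathbb B$. Then $\mathbb S\cap\mathbb B$ contains a nonsingular set $\mathbb M$ with $\max_{z\in\mathbb M}\max_{x\in\mathbb B}|\omega_z(x)|<1+\varepsilon$.*

**Proof:** See Appendix.

Taking $\mathbb S=\mathbb B=\mathbb B_K$ and letting $\varepsilon\to0$ gives

$$\delta(P,K)=1\quad\text{for all $P$ and $K$.}$$

The constant that IP propose to tabulate is therefore always the same. (The value $1/K$ that they report for $P=0$ should also be one.)

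**Theorem 3.1** (UNIFORMITY)
*Suppose Assumption 3.1 holds and fix $\varepsilon>0$. There is a $c>0$ such that, for all $N$ and all $0<r\le\Delta$, the following holds with probability at least*

$$1-(cr^K)^{-1}\exp(-cNr^K).$$

*For every $x\in\mathbb X$, the ball $\mathbb B_r(x)$ contains a nonsingular set of sample points whose weights are less than $1+\varepsilon$ in absolute value throughout $\mathbb B_r(x)$. In particular, for $0<\alpha<1/K$,*

$$\Pr\big(\delta_\alpha(x)<\delta(P,K)+\varepsilon\ \text{ for all }x\in\mathbb X\big)\to1.$$

**Proof:** See Appendix.

The last display is IP's Theorem 3.1. Here and in Theorem 3.2, the proof exhibits a measurable event of the stated probability on which the conclusion holds for all $x$.

### 3.3 Bias Reduction

Fix $\varepsilon>0$. Among the sets of sample points with $\omega(\{x\},\mathbb M)<\delta(P,K)+\varepsilon$, let $\mathbb M(x)$ minimize $\max_{z\in\mathbb M}\|z-x\|$. If there is no such set, use the nearest neighbor with weight one. Ties are broken by index. IP's estimator and its expectation given the covariates are

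$$\hat\mu(x)=\sum_{i:X_i\in\mathbb M(x)}\omega_{X_i}(x)Y_i,\qquad \hat\mu_P(x)=\sum_{z\in\mathbb M(x)}\omega_z(x)\mu(z).$$

**Assumption 3.2** (SMOOTHNESS)
*On $\mathbb X$ the function $\mu$ has continuous partial derivatives up to order $P+1$, and those of order $P+1$ are bounded.*

**Theorem 3.2** (UNIFORM BIAS REDUCTION)
*Suppose Assumptions 3.1 and 3.2 hold. There is a $C$ such that for all large $N$, with probability at least $1-N^{-2}$,*

$$\sup_{x\in\mathbb X}|\hat\mu_P(x)-\mu(x)|\le C\left(\frac{\ln N}{N}\right)^{(P+1)/K}.$$

*In particular, for $\alpha<1/K$,*

$$\Pr\Big(\sup_{x\in\mathbb X}|\hat\mu_P(x)-\mu(x)|<N^{-\alpha(P+1)}\Big)\to1.$$

*If $\sigma^2(\cdot)$ is bounded, then $\mathbb V(\hat\mu(x)|X_1,\ldots,X_N)$ is bounded uniformly in $x$ and $N$.*

**Proof:** See Appendix.

The second display is IP's Theorem 3.2. If $P+1>K/2$, the bias is uniformly $o_p(N^{-1/2})$.

## 4 Estimation of the Partial Linear Model

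IP's Theorem 4.1 asserts asymptotic normality in the partial linear model. Their draft leaves its hypotheses blank, does not define the variance estimator, and gives no proof. The assumptions and the variance estimator in this section are therefore ours.

We observe independent and identically distributed $(X_i,Z_i,Y_i)$, with $X_i\in\mathbb R^L$, $Z_i\in\mathbb R^K$ and

$$Y_i=X_i'\beta+g(Z_i)+U_i,\qquad\mathbb E[U_i|X_i,Z_i]=0.$$

Matching is now on $Z$. Fix $\delta>1$. A set of $M$ units other than $i$ is admissible for $i$ if its $Z$-values are nonsingular and their weights at $Z_i$ are at most $\delta$.[^2] Let $\mathcal M(i)$ be the admissible set that minimizes $\sum_j\|Z_j-Z_i\|$, with the same fallback and tie rule as before. For any variable $W$ write $\tilde W_i=W_i-\sum_{j\in\mathcal M(i)}\omega_{Z_j}(Z_i)W_j$. IP's estimator is

$$\hat\beta=\hat\Gamma^{-1}\frac1N\sum_i\tilde X_i\tilde Y_i,\qquad\hat\Gamma=\frac1N\sum_i\tilde X_i\tilde X_i'.$$

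Let $J_i=\{i\}\cup\mathcal M(i)$, and write $i\sim j$ if $J_i$ and $J_j$ intersect, so that $i\sim i$. We estimate the variance by summing over linked pairs, in the spirit of Conley (1999):

$$\hat V=\hat\Gamma^{-1}\hat\Omega\hat\Gamma^{-1},\qquad\hat\Omega=\frac1N\sum_{i\sim j}\hat\xi_i\hat\xi_j',\qquad\hat\xi_i=\tilde X_i(\tilde Y_i-\tilde X_i'\hat\beta).$$

[^2]: This is the constraint described in IP's Sections 3 and 5. The expression displayed in their Section 4 omits $Z_i$ and always equals one.

**Assumption 4.1** (REGULARITY)
*(i) $Z$ satisfies Assumption 3.1, and its density is also bounded above. (ii) $P\ge\lfloor(K-1)/2\rfloor$, $g$ satisfies Assumption 3.2, and $\mathbb E[X|Z=z]$ is Lipschitz. (iii) $\mathbb E[\|X\|^4|Z]$ and $\mathbb E[U^4|X,Z]$ are bounded, and $\mathbb E[U^2|X,Z]\ge\underline\sigma^2>0$. (iv) $\mathbb E[\mathbb V(X|Z)]$ is positive definite.*

**Theorem 4.1** (ASYMPTOTIC NORMALITY)
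*Suppose Assumption 4.1 holds. Then (i) $\hat\beta-\beta=O_p(N^{-1/2})$, and (ii) $\hat V$ is positive definite with probability tending to one, and*

$$\sqrt N\,\hat V^{-1/2}(\hat\beta-\beta)\xrightarrow{d}\mathcal N(0,I_L).$$

**Proof:** See Appendix.

## 5 Conclusion

On a compact convex support with a density bounded away from zero, IP's uniformity theorem reduces to the statement that a grid has no empty cell. The reduction also identifies their weight threshold. Any fixed bound greater than one can be used, for every dimension and every degree.

## Appendix

**Proof of Lemma 3.1:**
The polynomials in one variable of degree at most $PM$ form a finite dimensional space, on which differentiation is linear. So there is an $A>0$ with $\max_{[0,1]}|q'|\le A\max_{[0,1]}|q|$ for all such $q$. Choose $t\in(0,1)$ with $1-At>1/(1+\varepsilon)$.

Let $\mathbf y=(y_1,\ldots,y_M)$ maximize $|D|$ over $\mathbb B^M$. No nonzero polynomial vanishes on an open set, so the vectors $h(x)$, $x\in\mathbb B$, span $\mathbb R^M$, and $D(\mathbf y)\ne0$. By hypothesis there are $b_1,\ldots,b_M\in\mathbb B$ with $z_m=(1-t)y_m+tb_m\in\mathbb S$, and $z_m\in\mathbb B$ by convexity. The polynomial

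$$q(u)=D\big((1-u)\mathbf y+u\mathbf b\big)\big/D(\mathbf y)$$

has degree at most $PM$ and $q(0)=1$. By convexity and the choice of $\mathbf y$, $|q|\le1$ on $[0,1]$. Hence $D(\mathbf z)/D(\mathbf y)=q(t)\ge1-At>1/(1+\varepsilon)$. Thus $\{z_1,\ldots,z_M\}$ is nonsingular, and for $x\in\mathbb B$ equation (3.2) gives

$$|\omega_{z_m}(x)|\le|D(\mathbf y)|/|D(\mathbf z)|<1+\varepsilon.\qquad\square$$

**Proof of Theorem 3.1:**
All cubes have sides parallel to the axes. Take $t$ from Lemma 3.1, and take $\kappa>0$ such that $\mathbb X$ contains a cube of side $2\kappa\Delta$. Partition $\mathbb R^K$ into a grid of half-open cubes of side $\kappa tr$, called cells.

For $x\in\mathbb X$, the compact convex set $\mathbb B=\mathbb B_r(x)$ contains $x+(r/\Delta)(\mathbb X-x)$, and hence a cube of side $2\kappa r$. For $y\in\mathbb B$, the subset $(1-t)y+t\mathbb B$ of $\mathbb B$ therefore contains a cube of side $2\kappa tr$, and hence a whole cell. By Lemma 3.1, the conclusion holds for all $x$ if every cell contained in $\mathbb X$ contains a sample point.

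Each such cell has probability at least $p=cr^K$, where $c=\underline f(\kappa t)^K$, so there are at most $1/p$ of them. The probability that one of them is empty is at most $p^{-1}(1-p)^N\le p^{-1}e^{-Np}$. For $r=N^{-\alpha}$ this bound is $c^{-1}N^{\alpha K}\exp(-cN^{1-\alpha K})$, which tends to zero. The last claim follows because $\delta(P,K)=1$. $\square$

**Proof of Theorem 3.2:**
The selected weights sum to one and none exceeds $1+\varepsilon$, so each is at most $M(1+\varepsilon)$ in absolute value. This gives the variance bound.

Apply Theorem 3.1 with

$$r_N=\big(3\ln N/(cN)\big)^{1/K}.$$

For large $N$, with probability at least $1-N^{-2}$, every $x$ has an eligible set within distance $r_N$. Then $\mathbb M(x)\subset\mathbb B_{r_N}(x)$ for all $x$. Let $\pi_x$ be the Taylor polynomial of $\mu$ of degree $P$ at $x$. Since $\mathbb X$ is convex, $|\mu(z)-\pi_x(z)|\le C'\|z-x\|^{P+1}$ for a constant $C'$ and all $x,z\in\mathbb X$. By (3.1),

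$$|\hat\mu_P(x)-\mu(x)|=\Big|\sum_{z\in\mathbb M(x)}\omega_z(x)\big(\mu(z)-\pi_x(z)\big)\Big|\le M^2(1+\varepsilon)C'r_N^{P+1}.$$

If $\alpha<1/K$, the right side is eventually less than $N^{-\alpha(P+1)}$. $\square$

This completes the proof of the main results. The rest of the Appendix concerns Section 4 only. We take $\varepsilon=\delta-1$ in the definitions of $t$, $c$ and $r_N$, and $C$ denotes a constant that may change from line to line. Let $R_i=\max_{j\in\mathcal M(i)}\|Z_j-Z_i\|$, $d_i=\#\{j:j\sim i\}$ and $d=\max_id_i$.

**Lemma A.1** (OVERLAP OF THE MATCHES)
*Suppose Assumption 4.1(i) holds. Then (i) with probability tending to one, every $\mathcal M(i)$ is admissible and $\max_iR_i\le Mr_N$; (ii) $d=O_p(\ln N)$; and (iii) $\sum_id_i=O_p(N)$.*

**Proof of Lemma A.1:**
For a single ball, the proof of Theorem 3.1 uses only the cells inside that ball, of which there are at most $(2/(\kappa t))^K$. Conditioning on $Z_i$, we find that for any fixed group of $n$ other units and $0<r\le\Delta$,

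$$\Pr(\text{the group has no admissible set for $i$ within distance $r$ of $Z_i$})\le Ce^{-cnr^K}.\tag{A.1}$$

If it has one, then $R_i\le Mr$, because $\mathcal M(i)$ minimizes the sum of the distances. Taking $n=N-1$ and $r=r_N$, and summing over $i$, proves (i).

Next note that $i\sim j$ implies $\|Z_i-Z_j\|\le2\max(R_i,R_j)$. On the event in (i) we thus have $d_i\le1+n_i$, where $n_i$ counts the other units within $2Mr_N$ of $Z_i$. Given $Z_i$, this count is binomial with mean at most $C\ln N$, so $\mathbb E[2^{n_i}]\le N^C$. Therefore $\Pr(\max_in_i>k)\le N^{1+C}2^{-k}$, which proves (ii).

For $j\ne i$, let $\rho_{ij}$ be the smallest distance from $Z_i$ within which the units other than $i$ and $j$ contain an admissible set for $i$. Set $\rho_{ij}=\Delta$ if they contain none. Then $R_i\le M\rho_{ij}$, and integrating (A.1) gives $\mathbb E[\rho_{ij}^K]\le C/N$. Since $Z_j$ is independent of $(Z_i,\rho_{ij})$ and has a bounded density,

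$$\Pr(\|Z_j-Z_i\|\le2R_i)\le C\,\mathbb E[\rho_{ij}^K]\le C/N.$$

Hence $\Pr(i\sim j)\le C/N$ and $\mathbb E\sum_id_i\le CN$, which proves (iii). $\square$

**Proof of Theorem 4.1:**
Write $\mathbb E_Z$ and $\mathbb V_Z$ for moments given $Z_1,\ldots,Z_N$. Under this conditioning the matches and weights are fixed and the pairs $(X_i,U_i)$ are independent. Let $\xi_i=\tilde X_i\tilde U_i$. The weights are at most $M\delta$ in absolute value, so $\mathbb E_Z\|\tilde X_i\|^4\le C$ and $\mathbb E_Z\|\xi_i\|^4\le C$. Also $\mathbb E_Z\xi_i=0$. If each scalar $T_i$ depends only on the $Z$'s and the units in $J_i$, then unlinked terms are conditionally independent, and Lemma A.1(iii) gives

$$\mathbb V_Z\Big(\sum_iT_i\Big)\le\Big(\sum_id_i\Big)\max_i\mathbb E_ZT_i^2=O_p(N)\max_i\mathbb E_ZT_i^2.\tag{A.2}$$

First we bound $\Gamma=\mathbb E_Z\hat\Gamma$, $\Omega=\mathbb V_Z(N^{-1/2}\sum_i\xi_i)$ and their inverses. The matrix $\Gamma$ is bounded, and (A.2) gives $\hat\Gamma-\Gamma=o_p(1)$ and $\Omega=O_p(1)$. Since $i\notin\mathcal M(i)$, we have $\Gamma\ge N^{-1}\sum_i\mathbb V(X_i|Z_i)$ in the matrix sense. So $\Gamma^{-1}=O_p(1)$ by Assumption 4.1(iv) and the law of large numbers.

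For a unit vector $v$ write $\sum_iv'\tilde X_i\tilde W_i=\sum_ja_jW_j$, where the $a_j$ depend only on the $X$'s and $Z$'s. Taking $W=U$, and then $W=v'X$ with the Cauchy–Schwarz inequality, gives

$$Nv'\Omega v\ge\underline\sigma^2\,\mathbb E_Z\sum_ja_j^2,\qquad(Nv'\Gamma v)^2\le CN\,\mathbb E_Z\sum_ja_j^2.$$

Hence $\Omega^{-1}=O_p(1)$. It follows that $V=\Gamma^{-1}\Omega\Gamma^{-1}$ and $V^{-1}$ are both $O_p(1)$.

Second, consider the bias. Let $g_i=g(Z_i)$. On the event in Lemma A.1(i), the Taylor argument for Theorem 3.2 and the inequality $2(P+1)\ge K$ give $\max_i\tilde g_i^2\le C\ln N/N$. On the same event $\|\mathbb E_Z\tilde X_i\|\le Cr_N$, because the weights sum to one and $\mathbb E[X|Z=z]$ is Lipschitz. Each component of $\sum_i\tilde X_i\tilde g_i$ thus has conditional mean $O(r_N\sqrt{N\ln N})=o(\sqrt N)$ and, by (A.2), conditional variance $O_p(\ln N)$. Therefore

$$\sqrt N(\hat\beta-\beta)=\hat\Gamma^{-1}N^{-1/2}\sum_i(\xi_i+\tilde X_i\tilde g_i)=\Gamma^{-1}N^{-1/2}\sum_i\xi_i+o_p(1),$$

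which proves (i).

Third, we use the following normal approximation (Ross, 2011, Section 3.2). Let $T_1,\ldots,T_N$ have mean zero, finite fourth moments and $\mathbb V(\sum_iT_i)=1$. Suppose there is a graph on the indices, with degrees less than $d$, such that any two disjoint subfamilies with no edge between them are independent. Then the Wasserstein distance between $\sum_iT_i$ and $\mathcal N(0,1)$ is at most an absolute constant times

$$d^2\sum_i\mathbb E|T_i|^3+d^{3/2}\Big(\sum_i\mathbb ET_i^4\Big)^{1/2}.$$

Apply this, conditionally on the $Z$'s, to $T_i=N^{-1/2}v'V^{-1/2}\Gamma^{-1}\xi_i$ and the graph $\sim$. By Lemma A.1(ii) the bound is $O_p((\ln N)^2N^{-1/2})$. Bounded convergence and the Cramér–Wold device give $\sqrt NV^{-1/2}(\hat\beta-\beta)\xrightarrow{d}\mathcal N(0,I_L)$.

Finally, we replace $V$ by $\hat V$. The matrix $\bar\Omega=N^{-1}\sum_{i\sim j}\xi_i\xi_j'$ has conditional mean $\Omega$. The sum has at most $Nd$ terms with bounded conditional second moments, and each term is conditionally independent of all but at most $4d^2$ of the terms. So $\bar\Omega-\Omega=O_p((d^3/N)^{1/2})=o_p(1)$. Moreover $\hat\xi_i-\xi_i=\tilde X_i\tilde g_i-\tilde X_i\tilde X_i'(\hat\beta-\beta)$, so

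$$N^{-1}\sum_i\|\hat\xi_i-\xi_i\|^2=O_p(\ln N/N).$$

The inequality $\sum_{i\sim j}u_iw_j\le d\,(\sum_iu_i^2)^{1/2}(\sum_jw_j^2)^{1/2}$ now gives $\hat\Omega-\bar\Omega=O_p(d\sqrt{\ln N/N})=o_p(1)$. Thus $\hat V-V=o_p(1)$. Since $V$ and $V^{-1}$ are $O_p(1)$, the matrix $\hat V$ is positive definite with probability tending to one and $\hat V^{-1/2}-V^{-1/2}=o_p(1)$. This proves (ii). $\square$
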